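# CONVEX BODIES WHOSE SUPPORTING HYPERPLANES ALL CUT A GIVEN CONVEX SET

Claude

*Autonomous unpublished manuscript*

**Let $X$ be a nonempty convex set which is not dense in a real Banach space $E$. An alternative is proved. Either every nonempty bounded closed convex set at positive distance from $X$ is separated from $X$ by one of its own supporting hyperplanes, or there is a bounded convex body each of whose supporting hyperplanes cuts every translate of $X$. The second case occurs exactly when some convex series of points of $X$ has bounded partial sums with no weakly convergent subsequence.**

**The main theorem says that if $E$ is weakly compactly generated, one symmetric body serves for countably many sets of the second kind at once. If $E$ is separable, this body can be taken arbitrarily close to the unit ball. Thus a weakly compactly generated space can be renormed so that any given sequence of nonreflexive proper closed subspaces becomes antiproximinal. Symmetry cannot always be achieved in $\ell_\infty(\Gamma)$ when $\Gamma$ is uncountable.**

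Throughout, $E$ is a real Banach space with closed unit ball $B$, and convex sets are nonempty. A *body* is a bounded closed convex set with interior points. A *support functional* of a set $C$ is a nonzero $g\in E^*$ which attains its supremum on $C$. For a convex set $X$ we put

$$b(X)=\{g\in E^*:\inf g(X)>-\infty\}.$$

The space $E$ is *weakly compactly generated* (WCG) if it is the closed linear span of a weakly compact set. Separable spaces are WCG.

In [15, Lemma 1] Taylor, refining a theorem of Bishop and Phelps [3], started from a functional separating a closed convex set $C$ from a *bounded* set $X$ with a positive gap. He tilted it into a support functional of $C$ which still separates the two sets. To apply this to a tangent line he replaced the line by a segment. We ask what becomes of the lemma when $C$ is bounded and $X$ is not, and in particular when $C$ is the unit ball of an equivalent norm.

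A *convex series in* $X$ is a series $\sum t_n\xi_n$ with $\xi_n\in X$, $t_n\geq0$ and $\sum t_n=1$. Call $X$ *wild* if there is such a series whose partial sums are bounded and have no weakly convergent subsequence, and *tame* otherwise. Bounded convex sets are tame. A closed subspace is tame if and only if it is reflexive, since every sequence in it is the sequence of partial sums of a convex series.

For tame sets the usual method still works (Lemma 1). Our purpose is to show that for wild sets the failure is total, and that in WCG spaces it can be produced by a single equivalent norm for countably many of them (Theorems 1 and 2).

The closest earlier result is that of Neidinger and Rosenthal [12]: a nonzero operator which is not Tauberian maps some bounded closed convex set onto a set which is not closed. Corollary 2 gives a body whose image has no support points at all in the range of the operator. Supportless sets in incomplete normed spaces were constructed by Borwein and Tingley [4] and Fonf [8]. As to renormings, Acosta and Kadets [1] showed that every nonreflexive space has an equivalent norm whose norm attaining functionals form a set with empty interior. Rmoutil [14] made a given subspace of finite codimension at least two nonproximinal while keeping its annihilator norm attaining. Kadets, López, Martín and Werner [10] use norms whose norm attaining functionals miss a suitably chosen operator range, and construct them on certain spaces containing $c_0$. Here the sets to be missed are prescribed, no copy of $c_0$ is needed, and the condition on the sets is necessary as well as sufficient.

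The first lemma is the argument of [3], arranged as in the ordering principle of Brezis and Browder [5], with a one-sided gauge in place of the norm. We use the Eberlein–Šmulian theorem without comment.

**LEMMA 1.** *Suppose $X$ is tame, $C$ is a bounded closed convex set, $z\in C$, and $q$ is the Minkowski functional of $\operatorname{conv}((X-C)\cup B)$. If $f\in E^*$ and $\varepsilon>0$, then there exist $w\in C$ and $g\in E^*$ such that $g(w)=\sup g(C)$ and*

$$\|g-f\|\le\varepsilon,\qquad \inf g(X-C)\geq\inf f(X-C)-\varepsilon,\qquad \varepsilon q(w-z)\le\sup f(C)-f(z).$$

*Proof.* The function $q$ is sublinear and $0\le q\le\|\cdot\|$. For $x\in C$ let

$$S(x)=\{y\in C:\varepsilon q(y-x)\le f(y-x)\}.$$

This is a closed convex set containing $x$, and $y\in S(x)$ implies $S(y)\subset S(x)$. Put $z_1=z$ and choose $z_{n+1}\in S(z_n)$ with $f(z_{n+1})>\sup f(S(z_n))-1/n$. Then $\sum q(z_{n+1}-z_n)<\infty$. Since $C$ is bounded we can write

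$$z_{n+1}-z_n=t_n\xi_n+u_n,\qquad \xi_n\in X,\quad t_n\geq0,\quad \sum(t_n+\|u_n\|)<\infty .$$

As $X$ is tame, a subsequence of $(z_n)$ converges weakly to a point $w$, which lies in every $S(z_n)$. This gives the last inequality of the lemma.

If $y\in S(w)$, then $f(y)\le f(z_{n+1})+1/n\le f(w)+1/n$ for all $n$. Hence the sublinear function $\varepsilon q-f$ is nonnegative on $S(w)-w$, and so on all of $C-w$. By the Hahn–Banach theorem it majorizes a linear function $-g$ which is nonnegative on $C-w$. Thus $g(w)=\sup g(C)$ and $f-g\le\varepsilon q$. The other two inequalities follow because $q\le1$ on $B$ and on $X-C$. ∎

For a wild set the plan is to add to a ball countably many small convex hulls of sequences, so that each unwanted functional increases along one of the sequences. Such a sum need not be closed. Mass escaping along one sequence may be cancelled by the ball or by another summand, and the functional may attain its supremum on the closure after all. The next lemma provides a ball which cannot take part in such a cancellation. It uses triangular systems of functionals like those of James [9], and a weighted sum of seminorms in the spirit of Davis and Johnson [6].

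Let $E_0$ be a separable closed subspace of $E$. For each $i\geq1$ let $(y^i_n)_{n\ge1}$ be a sequence in $E_0$ with $\|y^i_n\|\le R_i$, and let $\omega_i\in E_0^{**}$ be one of its weak\* cluster points. Let $\alpha_i>0$ and $\sum\alpha_i(R_i+1)<\infty$. On the compact metrizable space $Q=\prod_i[-\alpha_i,\alpha_i]$ define the norm continuous maps

$$\omega(t)=\sum_i t_i\omega_i,\qquad d(t)=\operatorname{dist}(\omega(t),E_0).$$

**LEMMA 2.** *Suppose that either*

(A) *$\omega_i=\pm\omega_1$ for every $i$, or*

(B) *$E_0$ is the range of a projection of norm one on $E$.*

*Let $M=3$; if $E_0=E$, let $M$ be any number in $(0,3]$. Then there are points $x^i_n\in E_0$, seminorms $\nu_m\le(1+2M)\|\cdot\|$ on $E$ and a number $\kappa>0$ with the following properties. First,*

$$\operatorname{dist}(x^i_n,\operatorname{conv}\{y^i_l:l\geq n\})\le4^{-n},\tag{1}$$

$$\nu_m(x^i_n-x^i_m)=0\qquad(n\geq m).\tag{2}$$

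*Second, put $x_n(t)=\sum_i t_ix^i_n$ and*

$$N(z)=\sum_{k\ge1}2^{-k}\sup_{m\geq k}\nu_m(z),\qquad \tilde N(z,t)=\sum_{k\ge1}2^{-k}\sup_{m\geq k}\nu_m(z+x_m(t)).$$

*Then $N\geq\frac13\|\cdot\|$, and $N\geq\|\cdot\|$ if $E_0=E$. Third, for each $z\in E$ and $t\in Q$,*

$$N(z+x_n(t))\le\tilde N(z,t)-\kappa\, d(t)2^{-n}+14\cdot4^{-n}\quad\text{for all large }n.\tag{3}$$

*Proof.* Let $(z_n)$ be dense in $E_0$. Let $(f_n)$ be a sequence in the unit ball of $E_0^*$ such that $\|v\|=\sup_n|v(f_n)|$ for all $v$ in the separable closed span of $E_0$ and the $\omega_i$. Let $Z_n$ be the compact set $\{z_1,\dots,z_n\}\cup(E_0\cap\omega(Q))$. In case (A) put $t^n=(\alpha_1,0,0,\dots)$ for all $n$. In case (B) let $(t^n)$ be a sequence in $Q$ which clusters at every point of $Q$.

At step $n$ we choose first $\varphi_n$ in the unit ball of $E_0^*$, and then points $x^i_n$ satisfying (1), so that

$$|\varphi_n|\le 1/n\ \text{ on }\ Z_n\cup\bigcup_{l<n}x_l(Q),\qquad \omega(t^n)(\varphi_n)\geq d(t^n)-1/n,\tag{4}$$

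$$f_l(x^i_n)=\omega_i(f_l),\quad \varphi_l(x^i_n)=\omega_i(\varphi_l)\qquad(l\le n,\ i\geq1),\tag{5}$$

$$\|u+x_n(t)\|\le\|u+\omega(t)\|+4^{-n}\qquad(u\in Z_n,\ t\in Q).\tag{6}$$

To get (4), take an element of the unit ball of $E_0^{***}$ which vanishes on $E_0$ and has the value $d(t^n)$ at $\omega(t^n)$. By Goldstine's theorem it can be approximated from the unit ball of $E_0^*$, uniformly on any norm compact set.

For the rest we use the separation argument familiar from local reflexivity. Let $D_i$ be the convex set of candidates for $x^i_n$ which satisfy (1) and (5). Then $\omega_i$ is in the weak\* closure of $D_i$. Indeed, a net in $\{y^i_l:l\geq n\}$ tending to $\omega_i$ can be made to satisfy the finitely many equations (5) by adding vectors which tend to $0$ in norm.

For $x=(x^i)\in D=\prod D_i$ write $x(t)=\sum t_ix^i$. Since $\|x^i\|\le R_i+1$, these maps are equicontinuous on $Q$. It is therefore enough, given finitely many pairs $(u_k,s^k)\in Z_n\times Q$, to find $x\in D$ with

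$$\|u_k+x(s^k)\|<\rho_k:=\|u_k+\omega(s^k)\|+\tfrac12 4^{-n}\quad\text{for all }k.$$

If there were none, separation in a finite power of $E_0$ would give $h_k\in E_0^*$, not all zero, with

$$\sum_k h_k(u_k+x(s^k))\geq\sum_k\rho_k\|h_k\|\qquad(x\in D).$$

Letting each $x^i$ tend weak\* to $\omega_i$ contradicts the definition of $\rho_k$. This completes the induction.

By (4), $\varphi_n\to0$ pointwise on $E_0$. By (6) and the density of $(z_n)$,

$$\limsup_n\|u+x_n(t)\|\le\|u+\omega(t)\|\qquad(u\in E_0,\ t\in Q).\tag{7}$$

Extend each $\varphi_n$ to $E$ with norm at most one, in case (B) by composing it with the projection. Define

$$E_m=\{x\in E_0:f_l(x)=\varphi_l(x)=0\text{ for }l\le m\},$$

$$p_m(z)=\operatorname{dist}(z,E_m),\qquad r_m(z)=\limsup_l|\varphi_m(z)-\varphi_l(z)|,\qquad \nu_m=p_m+Mr_m .$$

Each $\nu_m$ vanishes on $E_m$, so (5) gives (2).

The $p_m$ increase to a seminorm $p$, with $p\le N$ and $p\le\|\cdot\|$. By the choice of $(f_n)$, $p=\|\cdot\|$ on $E_0$. For $z\in E$ and $u\in E_0$ we therefore have

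$$\|z\|\le\|z-u\|+p(u)\le2\|z-u\|+p(z).$$

Since $\operatorname{dist}(z,E_0)\le p(z)$, we get $\|z\|\le3p(z)$. This proves the lower bounds for $N$.

To prove (3), fix $z$ and $t$, and write $v_n=z+x_n(t)$ and $d=d(t)$. By (2),

$$\nu_m(v_n)=\nu_m(v_m)\qquad(m\le n).\tag{8}$$

If $d=0$, then $-\omega(t)\in Z_n$ for all $n$, and (6) gives $\|x_n(t)-\omega(t)\|\le4^{-n}$. Hence $\nu_m(v_n)\le\nu_m(v_m)+14\cdot4^{-n}$ for $m>n$, and (3) follows.

Now assume $d>0$. The numbers $p_m(v_m)=p_m(v_{m+1})$ increase to a finite limit $\ell$. Put $K=0$ if $E_0=E$, and $K=2$ otherwise. We claim that

$$\limsup_n p(v_n)\le\ell+Kd.\tag{9}$$

If $E_0=E$, then (5) gives $\ell\geq\|z+\omega(t)\|$, and (7) applies. In general, let $d'>d$ and choose $u\in E_0$ with $\|\omega(t)-u\|<d'$. By (7), $\|x_n(t)-u\|<d'$ for large $n$. So $p(v_n)\le p(z+u)+d'$ for large $n$, while $\ell\geq p(z+u)-d'$. This proves (9).

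Next let $o=\limsup\varphi_l(z)-\liminf\varphi_l(z)$, so that $o=\limsup r_m(z)$. By (4), $r_m(v_n)\le r_m(z)+1/m$ for $m>n$. With (9) this gives

$$\limsup_n\ \sup_{m>n}\nu_m(v_n)\le\ell+Kd+Mo.\tag{10}$$

On the other hand, by (5),

$$r_m(v_m)=\limsup_l|\varphi_m(z)+\omega(t)(\varphi_m)-\varphi_l(z)|.$$

In case (A), (4) and the convergence of $\varphi_m$ to zero on $E_0$ show that $\omega_1(\varphi_m)\to\operatorname{dist}(\omega_1,E_0)$. Hence $\omega(t)(\varphi_m)$ converges to $d$ or to $-d$. In case (B) we have $\varphi_l(z)\to0$, so $o=0$, and $\limsup\omega(t)(\varphi_m)\geq d$ by (4). In either case $\limsup r_m(v_m)\geq o+d$, and so

$$\limsup_m\nu_m(v_m)\geq\ell+Mo+Md.\tag{11}$$

Put $\kappa=(M-K)/2$. By (10) and (11), for large $n$,

$$\sup_{m>n}\nu_m(v_n)\le\limsup_m\nu_m(v_m)-\kappa d.$$

Together with (8) this shows that $\sup_{m\geq k}\nu_m(v_n)\le\sup_{m\geq k}\nu_m(v_m)$ for every $k$, and that the difference is at least $\kappa d$ when $k>n$. Summing with weights $2^{-k}$ gives (3). ∎

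A symmetric body must treat $g$ and $-g$ alike. To prevent their contributions from cancelling, we need countably many tests which tell them apart.

We use two results of Amir and Lindenstrauss [2] about a WCG space $E$. Every separable subspace lies in a separable subspace which is the range of a projection of norm one. Also, for some set $\Gamma$ there is a one-to-one bounded linear map $T:E^*\to c_0(\Gamma)$ which is weak\*-to-weak continuous.

**LEMMA 3.** *If $E$ is an infinite dimensional WCG space, there is a countable family of weakly compact convex sets such that each nonzero $g\in E^*$ satisfies $\sup g(A)>\sup g(-A)$ for some member $A$ of the family.*

*Proof.* With $T$ as above we have $(Tg)(\gamma)=g(u_\gamma)$ for certain $u_\gamma\in E$. Since $T$ is weakly compact, so is $T^*$, and $\{u_\gamma\}$ is relatively weakly compact. Order $\Gamma$ linearly. For each finite sequence of signs $(\sigma_1,\dots,\sigma_k)$ take the set

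$$A=\overline{\operatorname{conv}}\{\sigma_1u_{\gamma_1}+\dots+\sigma_ku_{\gamma_k}:\gamma_1<\dots<\gamma_k\},$$

which is weakly compact by Krein's theorem.

Given $g\neq0$, let $\gamma_1<\dots<\gamma_k$ be all the indices at which $|g(u_\gamma)|$ takes its maximum $a>0$. At the other indices it is at most some $a'$ with $0\le a'<a$. Let $\sigma_l$ be the sign of $g(u_{\gamma_l})$. For the corresponding $A$ we have $\sup g(A)=ka$ and $\sup g(-A)\le(k-1)a+a'$. ∎

Say that $g\in E^*$ *rises along* a sequence $(y_n)$ if for some $c\geq0$

$$g(y_m)\geq g(y_n)-c\,4^{-n}\qquad(m\geq n).\tag{12}$$

**LEMMA 4.** *Let $\mathcal Y$ be a nonempty countable collection of bounded sequences in $E$, none of which has a weakly convergent subsequence. Suppose that either*

(A) *$\mathcal Y$ consists of one sequence and its negative, or*

(B) *$E$ is WCG.*

*Then there is a body $C$ no support functional of which rises along a member of $\mathcal Y$. In case (B) we can have $C=-C$. If $E$ is separable and $0<\varepsilon<1$, we can have in addition $(1-\varepsilon)B\subset C\subset(1+\varepsilon)B$.*

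*Proof.* In case (A) let $\Sigma=\{1\}$, let $\mathcal A$ consist of the single set $\{0\}$, and let $E_0$ be the closed span of the sequence. In case (B) let $\Sigma=\{1,-1\}$, and let $\mathcal A$ consist of the positive integer multiples of the sets of Lemma 3. In that case let $E_0$ be a separable subspace which contains all the sequences and is the range of a projection of norm one, with $E_0=E$ if $E$ is separable.

Enumerate $\mathcal Y\times\mathcal A\times\mathbb Q$ as $(y^i,A_i,\beta_i)$, $i\geq1$. Let $R_i$ bound $|\beta_i|$ and the norms of the points of $y^i$ and $A_i$. Each $y^i$ has a weak\* cluster point $\omega_i\in E_0^{**}\setminus E_0$, and in case (A) we take $\omega_i=\pm\omega_1$. Fix $0<\eta<1/30$ and choose $\alpha_i>0$ decreasing so fast that

$$\sum_i\alpha_i(R_i+1)\le\eta,\qquad \sum_{l>i}\alpha_lR_l<\alpha_i\operatorname{dist}(\omega_i,E_0)\quad(i\geq1).\tag{13}$$

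Apply Lemma 2, and let $B_N$ be the unit ball of $N$.

Let $\Delta$ be the set of nonnegative sequences $\pi=(\pi_n)_{n\ge1}$ with $\sum\pi_n\le1$, and let $e_n$ be the $n$th unit sequence. Under coordinatewise convergence $\Delta$ is compact and metrizable, and the probability vectors are dense in it. Define continuous functions on $\Delta$ by

$$\bar\pi=\sum2^{-n}\pi_n,\qquad \tau(\pi)=\sum4^{-n}\pi_n,\qquad \Psi(\pi)=\sum2^{-n}(\pi_n-\bar\pi)^2 .$$

The function $\Psi$ is convex, $0\le\Psi\le1$, and

$$\Psi(\pi+se_n)-\Psi(\pi)=2^{-n}\left(s^2+2s\pi_n-2s\bar\pi-2^{-n}s^2\right).\tag{14}$$

For a family $\lambda=(\lambda^{i\sigma})$ of elements of $\Delta$, indexed by $i\geq1$ and $\sigma\in\Sigma$, put

$$x(\lambda)=\sum_{i,\sigma}\sigma\alpha_i\sum_n\lambda^{i\sigma}_nx^i_n,\qquad A(\lambda)=\sum_{i,\sigma}\sigma\alpha_i\bigl(1-\tau(\lambda^{i\sigma})\bigr)A_i,$$

$$\rho(\lambda)=1-\sum_{i,\sigma}\alpha_i\bigl(\Psi(\lambda^{i\sigma})+\beta_i\tau(\lambda^{i\sigma})\bigr).$$

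These series converge absolutely and uniformly in the index $(i,\sigma)$ by (13). In particular $\rho$ is continuous for coordinatewise convergence. Call $\lambda$ *full* if every $\lambda^{i\sigma}$ is a probability vector. Let $C$ be the closure of the union of the sets

$$C(\lambda)=x(\lambda)+A(\lambda)+\rho(\lambda)B_N,\qquad\lambda\text{ full}.$$

The maps $x(\cdot)$ and $A(\cdot)$ preserve convex combinations and $\rho$ is positive and concave, so $C$ is convex. From (13) and $N\le7\|\cdot\|$ we get

$$(1-30\eta)B_N\subset C\subset(1+30\eta)B_N .$$

Thus $C$ is a body. In case (B), interchanging $\lambda^{i,1}$ and $\lambda^{i,-1}$ for all $i$ shows that $C=-C$. If $E$ is separable, the last assertion of the lemma is obtained by taking $M$ and $\eta$ small.

Let $w$ be a boundary point of $C$. Choose full families $\lambda(k)$ and points

$$w_k=x(\lambda(k))+a_k+b_k\to w,\qquad N(b_k)\le\rho(\lambda(k)),$$

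where $a_k\in A(\lambda(k))$ is formed from points $a_k^{i\sigma}\in A_i$. Passing to a diagonal subsequence, we may suppose that $\lambda(k)\to\mu$ coordinatewise and that each $a_k^{i\sigma}$ converges weakly to some $a^{i\sigma}\in A_i$. Then $a_k$ converges weakly to the point $a\in A(\mu)$ formed from the $a^{i\sigma}$. Record the mass which has escaped by

$$\theta^{i\sigma}=1-\sum_n\mu^{i\sigma}_n,\qquad t_i=\alpha_i\sum_{\sigma\in\Sigma}\sigma\theta^{i\sigma}.$$

Then $t\in Q$. We show first that

$$t=0.\tag{15}$$

Put $z=w-x(\mu)-a$. For fixed $m$,

$$x(\lambda(k))-x(\mu)-x_m(t)=\sum_{i,\sigma}\sigma\alpha_i\sum_n\bigl(\lambda^{i\sigma}_n(k)-\mu^{i\sigma}_n\bigr)(x^i_n-x^i_m).$$

By (2), only the terms with $n<m$ affect the value of $\nu_m$ on this vector, so that value tends to $0$ as $k\to\infty$. Since $\nu_m$ is weakly lower semicontinuous, it follows that $\nu_m(z-x_m(t))\le\liminf_k\nu_m(b_k)$. Fatou's lemma now gives

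$$\tilde N(z,-t)\le\liminf_kN(b_k)\le\rho(\mu).$$

We put the escaped mass back at the place $n$. Let $\mu(n)$ be the full family $(\mu^{i\sigma}+\theta^{i\sigma}e_n)$, and let $a'_n\in A(\mu(n))$ be formed from the $a^{i\sigma}$. Then $x(\mu(n))=x(\mu)+x_n(t)$ and $\|a'_n-a\|=O(4^{-n})$. Define $b'_n$ by $w=x(\mu(n))+a'_n+b'_n$. By (3), applied to $z$ and $-t$,

$$N(b'_n)\le\rho(\mu)-\kappa\,d(t)2^{-n}+O(4^{-n}).\tag{16}$$

Fix $0<s<1$ and $n$, and consider the full family $(1-s)\lambda(k)+s\mu(n)$. It shows that $C$ contains the $N$-ball about $(1-s)w_k+sw$ of radius

$$\rho\bigl((1-s)\lambda(k)+s\mu(n)\bigr)-(1-s)\rho(\lambda(k))-sN(b'_n),$$

whenever this number is positive. As $k\to\infty$ the centers tend to the boundary point $w$, so the limit of the radii is not positive. With (16) this yields

$$\rho\bigl((1-s)\mu+s\mu(n)\bigr)-\rho(\mu)+s\kappa\,d(t)2^{-n}\le O(4^{-n}).$$

Multiply by $2^n$ and let $n\to\infty$. By (14) and dominated convergence,

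$$\sum_{i,\sigma}\alpha_i\bigl(2s\theta^{i\sigma}\bar\mu^{i\sigma}-(s\theta^{i\sigma})^2\bigr)+s\kappa\,d(t)\le0.$$

Dividing by $s$ and letting $s\to0$ we obtain

$$2\sum_{i,\sigma}\alpha_i\theta^{i\sigma}\bar\mu^{i\sigma}+\kappa\,d(t)\le0.$$

All the terms are nonnegative, so all vanish. Since $\bar\mu^{i\sigma}=0$ only when $\mu^{i\sigma}=0$, every $\theta^{i\sigma}$ is $0$ or $1$. Hence every $t_i$ is $0$ or $\pm\alpha_i$. If $t\neq0$, its first nonzero coordinate and (13) would give $d(t)>0$. But $d(t)=0$, and (15) is proved.

Now suppose that a support functional $g$ attains its supremum on $C$ at $w$ and rises along $y\in\mathcal Y$. Normalize so that $\sup g(B_N)=1$. By (12), $L=\lim g(y_n)$ exists, and $g(y_l)\le L+c4^{-n}$ for $l\geq n$. Put $c'=c+\|g\|$. By (1), for every $i$ with $y^i=y$,

$$g(x^i_n)\to L,\qquad g(x^i_n)\le L+c'4^{-n}.\tag{17}$$

Among these $i$ choose one such that

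$$\sup g(A_i)+\beta_i>c'\qquad\text{and, in case (B),}\qquad \sup g(-A_i)+\beta_i<-c'.\tag{18}$$

In case (A) it suffices to take $\beta_i>c'$. In case (B), Lemma 3 gives $A\in\mathcal A$ with $\sup g(A)-\sup g(-A)>2c'$, and then a suitable rational number exists.

For full $\lambda$, the number $\sup g(C(\lambda))$ is a sum of terms each depending on a single member of the family. The term depending on $\lambda^{i\sigma}$, for our $i$, is a constant minus $\alpha_iF_\sigma(\lambda^{i\sigma})$, where

$$F_\sigma(\pi)=\Psi(\pi)+\sum_n\pi_n\Bigl[\sigma\bigl(L-g(x^i_n)\bigr)+4^{-n}\bigl(\sup g(\sigma A_i)+\beta_i\bigr)\Bigr].$$

Since $g(w_k)\to\sup g(C)$, the vectors $\lambda^{i\sigma}(k)$ form a minimizing sequence for $F_\sigma$ among probability vectors. The brackets tend to zero, so $F_\sigma$ is continuous on $\Delta$. Hence $\mu^{i\sigma}$ minimizes $F_\sigma$ on $\Delta$.

By (17) and (18), the brackets are all positive for $\sigma=1$. So $\mu^{i,1}=0$ and $\theta^{i,1}=1$. In case (B) they are all negative for $\sigma=-1$. Then $F_{-1}(se_1)<0$ for small $s>0$, so $\mu^{i,-1}\neq0$ and $\theta^{i,-1}<1$. In both cases $t_i>0$, contrary to (15). ∎

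**THEOREM 1.** *Suppose $X$ is a convex set which is not dense in a real Banach space $E$. The following are equivalent.*

(a) *$X$ is tame.*

(b) *Every bounded closed convex set $C$ at positive distance from $X$ has a support functional $g$ with $\sup g(C)<\inf g(X)$.*

(c) *For every bounded closed convex set, those of its support functionals which lie in $b(X)$ are norm dense in $b(X)$.*

(d) *Every body has a support functional $g$ with $g(X)\neq\mathbb R$.*

*Proof.* Since $X$ is not dense, the cone $b(X)$ contains nonzero functionals. Assume (a). For (b), take $f$ with $\inf f(X-C)>0$ and apply Lemma 1 with $\varepsilon$ smaller than this number. For (c), apply Lemma 1 to any nonzero $f\in b(X)$ and any positive $\varepsilon<\|f\|$.

Clearly (c) implies (d). So does (b), since any body has a translate at positive distance from $X$.

Finally suppose $X$ is wild, and take a convex series which shows this. Choose a subsequence $(y_n)$ of its partial sums such that the weights not used in $y_n$ total at most $4^{-n}$. Every functional bounded below on $X$ rises along $(y_n)$, and every functional bounded above on $X$ rises along $(-y_n)$. By case (A) of Lemma 4, (d) is false. ∎

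**THEOREM 2.** *Suppose $E$ is WCG and $X_1,X_2,\dots$ are convex sets, none dense in $E$. There is an equivalent norm on $E$ such that*

$$g(X_j)=\mathbb R\quad\text{for every $j$ and every nonzero norm attaining }g\in E^*$$

*if and only if every $X_j$ is wild. In that case, if $E$ is separable and $0<\varepsilon<1$, the new unit ball can be taken between $(1-\varepsilon)B$ and $(1+\varepsilon)B$.*

*Proof.* Necessity follows from Theorem 1. Conversely, choose a sequence for each $X_j$ as in the last proof, and apply case (B) of Lemma 4 to these sequences. The resulting symmetric body is the unit ball of an equivalent norm. If $g\neq0$ attains this norm, so does $-g$, and neither belongs to any $b(X_j)$. ∎

A proper closed subspace $F$ is *antiproximinal* if no point outside $F$ has a nearest point in $F$.

**COROLLARY 1.** *Countably many proper closed subspaces of a WCG space can be made antiproximinal by one equivalent norm if and only if none of them is reflexive.*

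*Proof.* Nearest points in a reflexive subspace always exist. Nonreflexive subspaces are wild, so for them we may take the norm of Theorem 2. If $x\notin F$ had a nearest point $y$ in one of the subspaces $F$, the Hahn–Banach theorem would give a nonzero functional vanishing on $F$ and attaining its norm at $x-y$. ∎

A bounded linear operator $T:E\to Y$ between Banach spaces is *Tauberian* if $(T^{**})^{-1}(Y)=E$. By Kalton and Wilansky [11], this holds if and only if every bounded set whose image is relatively norm compact is itself relatively weakly compact.

**COROLLARY 2.** *A nonzero operator $T:E\to Y$ fails to be Tauberian if and only if some body in $E$ has no support functional in $T^*(Y^*)$. If $E$ is WCG, the body can be taken symmetric, and one such body serves for countably many non-Tauberian operators on $E$.*

*Proof.* Let $X=\{x:\|Tx\|\le1\}$. By the Hahn–Banach theorem $b(X)=T^*(Y^*)$. In view of Theorems 1 and 2, it suffices to show that $X$ is tame exactly when $T$ is Tauberian.

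The image under $T$ of a convex series in $X$ converges, so $X$ is tame if $T$ is Tauberian. Otherwise there is a bounded sequence $(y_n)$ with no weakly convergent subsequence such that $\|T(y_{n+1}-y_n)\|\le2^{-n}$. The points $2^n(y_{n+1}-y_n)$ with weights $2^{-n}$ show that $X$ is wild. ∎

**COROLLARY 3.** *Suppose $E$ is WCG and $P_1,P_2,\dots$ are weak\* closed convex subsets of $E^*$. Suppose that for each $j$ some bounded closed convex set has no support functional in $P_j$. Then there is an equivalent norm on $E$ for which no nonzero element of $\bigcup P_j$ is norm attaining.*

*Proof.* Intersecting with balls and discarding subsets of $\{0\}$, we may assume that each $P_j$ is weak\* compact and has a nonzero element. Put

$$X_j=\{x:g(x)\geq-1\text{ for all }g\in P_j\}.$$

By the bipolar theorem, $b(X_j)$ is the set of nonnegative multiples of elements of $P_j$. So Theorem 1(c) fails for $X_j$, and $X_j$ is wild. Now apply Theorem 2. ∎

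There is also a consequence for subgradients.

**COROLLARY 4.** *A convex set $X$ in a Banach space $E$ is tame if and only if every proper lower semicontinuous convex function on $E$ with bounded sublevel sets has, at some point, a subgradient belonging to $b(X)$.*

*Proof.* Let $X$ be tame and let $h$ be such a function. It has a continuous affine minorant, so $\inf h$ is finite. Apply Lemma 1 in $E\times\mathbb R$ to the tame set $X\times\{0\}$, the functional $f(x,r)=-r$, and

$$C=\{(x,r):h(x)\le r\le\inf h+1\}.$$

For small $\varepsilon$ we get $g(x,r)=\psi(x)-\beta r$, with $\beta>0$ and $\psi\in b(X)$, attaining its supremum on $C$ at a point $(v,r)$ with $r<\inf h+1$. By convexity $g$ supports the whole epigraph there. So $\psi/\beta$ is a subgradient of $h$ at $v$.

If $X$ is wild it is unbounded, so there is $f\in E^*$ with $-f\notin b(X)$. Take $(y_n)$ as in the proof of Theorem 1, with $|f(y_{n+1}-y_n)|\le2^{-n}$ in addition. Then $X'=\operatorname{conv}\{2^n(y_{n+1}-y_n):n\geq1\}$ is wild and $f+b(X)\subset b(X')$. By Theorem 1 there is a body $C$ with no support functional in $b(X')$, and we may suppose that $0$ is interior to it. Let $q$ be its Minkowski functional and put $h=q^2-f$. This function has bounded sublevel sets. Each of its subgradients has the form $g-f$, where $g$ is zero or a support functional of $C$, and none of these lies in $b(X)$. ∎

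Theorem 1 holds in every Banach space, and one might expect the same of Theorem 2. It does not, even for one subspace. The proof uses the stabilization on countable sets which goes back to Day [7]; see also Partington [13].

**THEOREM 3.** *Suppose $\Gamma$ is uncountable, $N$ is an equivalent norm on $E=\ell_\infty(\Gamma)$, and $F$ is a separable subspace. Then there is $y\neq0$ such that $N(x+y)=N(x-y)$ for all $x\in F$. Consequently some nonzero functional which vanishes on $F$ attains its norm with respect to $N$.*

*Proof.* For countable $S\subset\Gamma$ let $U_S$ be the set of countably supported $y$ which vanish on $S$ and satisfy $\|y\|_\infty\le1$.

Every $f\in E^*$ vanishes on some $U_S$. Otherwise transfinite induction would give uncountably many disjointly supported vectors of norm at most one on which $f$ is positive. Infinitely many of these values would exceed a fixed positive number, and $f$ would be unbounded on the unit ball.

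Let $(x_i)$ be dense in $F$ and put

$$m_i=\inf_S\ \sup\{N(x_i+y):y\in U_S\}.$$

Taking a countable union, we find one $S_0$ at which all these infima are attained. For $\eta>0$ let $H_i(S,\eta)$ be the set of $f$ in the dual unit ball of $N$ such that $f(x_i+y)>m_i-\eta$ for some nonzero $y\in U_S$. For fixed $i$ these sets are nonempty and directed downward, so their weak\* closures have a common point $f_i$. Enlarge $S_0$ so that every $f_i$ vanishes on $U_{S_0}$.

Let $(i_k,\sigma_k)$ run through all pairs of an index and a sign, each infinitely often. We choose $g_k$, $y_k$ and $S_k$ inductively, with $y_k\in U_{S_0}$. Since $f_{i_k}(y_l)=0$ for $l<k$, there is $g_k\in H_{i_k}(S_{k-1},1/k)$ with

$$\sum_{l<k}|g_k(y_l)|<1/k.$$

Take a nonzero $y_k\in U_{S_{k-1}}$ with $g_k(x_{i_k}+y_k)>m_{i_k}-1/k$. Let $S_k$ be a countable set which contains $S_{k-1}$ and the support of $y_k$, and for which $g_k$ vanishes on $U_{S_k}$.

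The $y_k$ have disjoint supports, so the pointwise sum $y=\sum\sigma_ky_k$ is a nonzero element of $U_{S_0}$. Its tail beyond the $k$th term lies in $U_{S_k}$. Therefore

$$m_{i_k}\geq N(x_{i_k}+\sigma_ky)\geq g_k(x_{i_k}+\sigma_ky)>m_{i_k}-2/k.$$

It follows that $N(x_i+y)=m_i=N(x_i-y)$ for all $i$, which proves the first assertion.

For $x\in F$ we now have $2N(y)\le N(y+x)+N(y-x)=2N(y+x)$. So the $N$-distance from $y$ to $F$ is $N(y)$, and the Hahn–Banach theorem gives the required functional. ∎

**REMARKS.** Take for $F$ a copy of $c_0$ in $\ell_\infty(\Gamma)$, with $\Gamma$ uncountable. By Theorem 1 there is a body none of whose supporting hyperplanes is parallel to $F$. By Theorem 3 no such body has a center of symmetry.

The boundedness of $C$ in Theorem 1(b) cannot be dropped, even in the plane. Let $X$ be the horizontal axis and let $C=\{(s,r):r\geq1+e^{-s}\}$. Every separating line is horizontal, and no horizontal line supports $C$.

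We have treated countably many sets at once only in WCG spaces. We do not know whether, in an arbitrary Banach space, one nonsymmetric body always serves for countably many wild sets.
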